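\documentclass[twocolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\bS}{\mathbf{S}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bn}{\boldsymbol{\eta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}
\title{The State-Dependent Wiretap Channel: A Short Proof of Secure Writing on Dirty Paper}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the State-Dependent Wiretap Channel (SD-WC) under weak secrecy, with a state known non-causally to the transmitter and also known to the eavesdropper. Bafghi, Seyfe, Mirmohseni and Aref showed that an additive state of this kind does not change the secrecy capacity of the Gaussian wiretap channel. We give a short, self-contained proof, valid for every state distribution independent of the message and the noises. The transmitter uses the first random point that falls in a ball. One union bound, applied once at each receiver, then gives both reliability and secrecy. The converse needs only a linear estimate. The same argument gives the capacity of the binary additive SD-WC. The capacity formula that these authors state for general discrete channels is false under their conditions. We give a counterexample, and we prove the formula under corrected sufficient conditions.
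\end{abstract}

\section{Introduction}
Information theoretic secrecy over noisy channels begins with Wyner's wiretap channel~\cite{Wyner}, in which a random dummy index hides the message from an eavesdropper. The secrecy capacity was found for general discrete channels in~\cite{CK} and for the Gaussian channel in~\cite{LH}.

Channels whose state is known in advance at the transmitter were solved by Gel'fand and Pinsker~\cite{GP}. Costa~\cite{Costa} deduced that known Gaussian interference, the dirt on the paper, costs no rate. His result was later extended to other interference distributions~\cite{CL,ESZ}.

The State-Dependent Wiretap Channel (SD-WC) combines these two models. It was studied in~\cite{MVL,CV,ELGS,GCP}, where the eavesdropper need not know the state. Bafghi, Seyfe, Mirmohseni and Aref~\cite{BSMA} give the state to the eavesdropper. Their theorem on \emph{secure writing on dirty paper}~\cite[Theorem~5]{BSMA} says that the Gaussian SD-WC with power~$P$ and noise variances~$N_1,N_2$ has secrecy capacity
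\begin{equation}\label{eq:main}
[C_1-C_2]^+,\qquad C_i=\tfrac12\log(1+P/N_i),
\end{equation}
whatever the rate of the state. Their proof imports two rate regions for the cognitive interference channel, optimizes four parameters, and uses the entropy power inequality. For a Gaussian state, the rate~\eqref{eq:main} also follows by inserting Costa's auxiliary variable into the general bounds of~\cite{CV,GCP}. This calculation appears in the secret dirty paper coding of Liu, Liu, Poor and Shamai~\cite[Eq.~(19)]{LLPS}. The calculation is short, but the coding theorem behind it carries the difficulty.

In this paper we prove~\eqref{eq:main}, for every state distribution, without quoting any coding theorem. Each pair of a message and a dummy index owns an infinite row of random points on a torus. The transmitter takes the first point of the row that it can reach within its power. Encoding succeeds with probability one, and a receiver can identify the row as long as the number of rows is well below the ratio of the volumes of two balls. The exponent of this ratio is~$C_1$ at the legitimate receiver and~$C_2$ at the eavesdropper.

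The closest technique is the Poisson matching lemma of Li and Anantharam~\cite{LA}, which gives a very short proof of the Gel'fand--Pinsker theorem. Our Lemma~\ref{lem:hit} is an elementary version of their idea, with rejection sampling in place of a Poisson process; see also~\cite{PK}. The step from decoding to secrecy is Wyner's~\cite{Wyner}. The scaling factor is Costa's, and its combination with a modulo reduction comes from~\cite{ESZ}.

The paper~\cite{BSMA} also states a capacity formula for general discrete channels, its Theorem~3. That statement cannot be proved as it stands, since Proposition~\ref{prop:counter} below refutes it. Our lemmas give a corrected version.

Section~II defines the model and Section~III contains the coding argument. Section~IV treats discrete channels. Section~V proves~\eqref{eq:main} and does not use Section~IV. Section~VI compares the proof with earlier ones.

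\section{Channel Model and Preliminaries}
Logarithms are to base two, $[x]^+=\max\{0,x\}$, and bold letters are vectors of length~$n$. We write $o_p(1)$ for a term that tends to zero in probability. All sets and maps are measurable.

The message~$W$ is uniform on $\{1,\ldots,M\}$. It is independent of the state information~$\Sigma$, which determines the state sequence~$\bS$. A stochastic encoder maps $(W,\Sigma)$ to~$\bX$. A memoryless channel $p(y,z|x,s)$ delivers $\bY$ to the legitimate receiver and $\bZ$ to the eavesdropper, who also knows~$\Sigma$. We allow two kinds of state.
\begin{itemize}
\item \emph{Ordinary state.} Here $\Sigma=\bS$, with a given law for each~$n$. The legitimate receiver observes~$\bY$.
\item \emph{Codebook state of rate~$R_S$}, as in~\cite{MGKS,BSMA}. A codebook~$\cC$ consists of $\lceil 2^{nR_S}\rceil$ words $\bS(b)$ with i.i.d.\ letters of law~$P_S$. For an independent uniform index~$B$, we put $\bS=\bS(B)$ and $\Sigma=(\cC,B)$. The legitimate receiver observes $(\bY,\cC)$.
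\end{itemize}
A state drawn from a fixed codebook is an ordinary state.

Let $P_e$ be the average error probability and let $\ell=I(W;\bZ,\Sigma)$ be the leakage. A rate~$R$ is \emph{achievable} if some sequence of codes has
\[
\tfrac1n\log M\to R,\qquad P_e\to0,\qquad \ell/n\to0 .
\]
This weak secrecy requirement is the perfect secrecy condition of~\cite{BSMA}. The secrecy capacity~$C_S$ is the supremum of the achievable rates.

Two channels of special interest have the additive form
\begin{equation}\label{eq:add}
\bY=\bX+\bS+\bn_1,\qquad \bZ=\bX+\bS+\bn_2,
\end{equation}
with i.i.d.\ noises independent of $(W,\Sigma,\bX)$. In the \emph{Gaussian} SD-WC, $\eta_i\sim\mathcal N(0,N_i)$ and $\mathbb E\|\bX\|^2\le nP$, where $P,N_1,N_2>0$. In the \emph{binary} SD-WC, addition is modulo two and $\eta_i$ is Bernoulli with parameter~$N_i$. There we may assume $N_i\le\frac12$, after complementing an output if necessary.

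\begin{lemma}[Converse for additive channels]\label{lem:conv}
Consider the Gaussian or the binary SD-WC. If $N_1\ge N_2$, then $C_S=0$. If $N_1<N_2$, we may take $\bn_2=\bn_1+\bxi$ for an independent i.i.d.\ noise~$\bxi$, and every code satisfies
\begin{equation}\label{eq:conv}
(1-P_e)\log M\le \ell+1+h(\bxi|\bZ,\Sigma)-h(\bxi|\bn_2).
\end{equation}
Here $h$ is differential entropy in the Gaussian case and entropy in the binary case.
\end{lemma}
\begin{IEEEproof}
Since $H(W|\bZ,\Sigma)=\log M-\ell$, Fano's inequality gives
\[
(1-P_e)\log M\le \ell+1+I(W;\bY|\bZ,\Sigma).
\]
Neither $P_e$ nor $\ell$ depends on how the two noises are coupled. If $N_1\ge N_2$, let $\bY$ be $\bZ$ plus independent noise, so that the last term vanishes. Otherwise $\bY=\bZ-\bxi$, and that term is at most $I(W,\bX;\bxi|\bZ,\Sigma)=h(\bxi|\bZ,\Sigma)-h(\bxi|\bn_2)$.
\end{IEEEproof}

\section{The Encoding Strategy}
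For each~$n$, a \emph{scheme} consists of a probability space $(\Omega,\mu)$, sets $A_\sigma\subseteq\Omega$ of a common measure $a>0$, and a possibly random rule that turns $\sigma$ and a point of $A_\sigma$ into a channel input. In the \emph{test experiment} we draw~$\Sigma$, draw $\Theta\sim\mu(\cdot|A_\Sigma)$, and transmit the corresponding input.

Let $O$ be the observation of either receiver. We say that this receiver \emph{locates $\Theta$ at rate~$r$} if, for every $\delta>0$, there are sets $D_o\subseteq\Omega$ such that, in the test experiment,
\begin{equation}\label{eq:locate}
\sup_o\mu(D_o)\le a\,2^{-n(r-\delta)},\qquad \Pr\{\Theta\notin D_O\}\to0 .
\end{equation}

The code is a table~$\cT$ with $K$ rows and infinitely many columns. Its entries are i.i.d.\ with law~$\mu$ and independent of~$\Sigma$. To send a row, the transmitter takes as~$\Theta$ the first entry of that row that lies in~$A_\Sigma$.

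\begin{lemma}[Decoding the row]\label{lem:hit}
Whichever row is sent, $(\Sigma,\Theta,\bX,\bY,\bZ)$ has the law of the test experiment. Suppose that a receiver locates~$\Theta$ at rate~$r$, and that $K\le\lceil2^{n\rho}\rceil$ for some $\rho<r$ and all large~$n$. Then that receiver can decode the row with an error probability, averaged over~$\cT$, that tends to zero.
\end{lemma}
\begin{IEEEproof}
Let $\tau$ be the column of~$\Theta$. We have
\[
\Pr\{\tau=t,\ \Theta\in E\mid\Sigma=\sigma\}=(1-a)^{t-1}a\,\mu(E|A_\sigma).
\]
This proves the first claim and shows that $\mathbb E\tau=1/a$.

The receiver scans the table column by column and outputs the row of the first entry it finds in~$D_O$. If $\Theta\in D_O$, an error requires that $D_O$ contain one of the first $\tau$ entries of another row. The other rows are independent of $(\tau,O)$. So the error probability is at most
\[
\Pr\{\Theta\notin D_O\}+(K-1)\,\mathbb E\tau\cdot a\,2^{-n(r-\delta)} .
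\]
The second term is at most $2^{-n(r-\rho-\delta)}$. Take $\delta<r-\rho$.
\end{IEEEproof}

\begin{lemma}[Secrecy rate of a scheme]\label{lem:sec}
Suppose that the legitimate receiver locates~$\Theta$ at rate~$r_1$, that the eavesdropper locates~$\Theta$ at rate~$r_2$, and that $I(\Theta;\bZ|\Sigma)\le nr_2$ in the test experiment. Then $C_S\ge r_1-r_2$.
\end{lemma}
\begin{IEEEproof}
Note that $r_2\ge0$. We may assume $r_1>r_2$. Fix $0<\delta<r_1-r_2$ and put
\[
M=\lceil2^{n(r_1-r_2-\delta)}\rceil,\qquad L=\lceil2^{n(r_2-\delta)}\rceil .
\]
Use $ML$ rows and send row $(W,J)$, where $J$ is a private uniform index in $\{1,\ldots,L\}$. Since $ML\le4\cdot2^{n(r_1-\delta)}$, the legitimate receiver decodes by Lemma~\ref{lem:hit}.

Apply the same lemma to the $L$ rows of one message. It shows that an eavesdropper who is told~$W$ can decode~$J$. By Fano's inequality, $I(J;\bZ|W,\Sigma,\cT)\ge\log L-o(n)$. Also $(W,J,\cT)\to(\Theta,\Sigma)\to\bZ$ is a Markov chain. Hence
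\begin{align*}
I(W;\bZ,\Sigma|\cT)&=I(W,J;\bZ|\Sigma,\cT)-I(J;\bZ|W,\Sigma,\cT)\\
&\le I(\Theta;\bZ|\Sigma)-\log L+o(n)\\
&\le n\delta+o(n).
\end{align*}
Let $\delta$ tend to zero slowly enough with~$n$ that the mean of $P_e+\ell/n$ over the table tends to zero. Almost every table defines the encoder with probability one. Fix such a table that is no worse than the mean.
\end{IEEEproof}

\section{Results on the Discrete SD-WC}
All alphabets in this section are finite. Except in Theorem~\ref{thm:bin}, the state is either i.i.d.\ with law~$P_S$ or a codebook state generated from~$P_S$. For a joint law $P_SP_{U,V,X|S}\,p(y,z|x,s)$, put
\[
F=I(V;Y|U,S)-I(V;Z|U,S).
\]
Let $C^*$ be the supremum of~$F$ over $P_{U,V,X|S}$.

\subsection{Gel'fand--Pinsker Coding}
Take $U$ constant, and let $p$ denote the product distributions of the joint law. Let $\mu$ be uniform on $\Omega=\mathcal V^n\times[0,1]$, and let
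\[
A_\sigma=\{(\mathbf v,\lambda):\lambda\le p(\mathbf v|\mathbf s)\},\qquad a=|\mathcal V|^{-n}.
\]
The input is drawn from $p(\mathbf x|\mathbf v,\mathbf s)$. In the test experiment $(\bS,\bV,\bX,\bY,\bZ)$ is exactly i.i.d., and $I(\Theta;\bZ|\Sigma)=nI(V;Z|S)$.

\begin{lemma}\label{lem:q}
In this scheme, suppose that a conditional distribution~$q$ satisfies $-\frac1n\log q(\bV|O)\le\gamma+o_p(1)$. Then the receiver observing~$O$ locates~$\Theta$ at rate $r=H(V|S)-\gamma$.
\end{lemma}
\begin{IEEEproof}
The set $D_o=\{(\mathbf v,\lambda):\lambda\le2^{-n(r-\delta)}q(\mathbf v|o)\}$ has measure at most $a2^{-n(r-\delta)}$. We have $\Theta\in D_O$ whenever $p(\bV|\bS)\le2^{-n(r-\delta)}q(\bV|O)$. By the law of large numbers, this holds with probability tending to one.
\end{IEEEproof}

With $q=p(\mathbf v|\mathbf z,\mathbf s)$, the eavesdropper locates~$\Theta$ at rate $r_2=I(V;Z|S)$. So only $r_1$ remains to be found. The first choice recovers the bound of~\cite{CV} for an eavesdropper with output $(Z,S)$.

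\begin{theorem}\label{thm:gpc}
For every joint law with $U$ constant, $C_S\ge F-I(V;S|Y)$.
\end{theorem}
\begin{IEEEproof}
Lemma~\ref{lem:q} with $q=p(\mathbf v|\mathbf y)$ gives $r_1=H(V|S)-H(V|Y)=I(V;Y|S)-I(V;S|Y)$. Apply Lemma~\ref{lem:sec}.
\end{IEEEproof}

\subsection{Superposition Coding}
The superposition rate comes from the same encoder and a different~$q$.

\begin{theorem}\label{thm:spc}
For a codebook state of rate~$R_S$ and every joint law, $C_S\ge F-[R_S-I(U,S;Y)]^+$.
\end{theorem}
\begin{IEEEproof}
First let $U$ be constant. The legitimate receiver forms weights $\pi_b\propto p(\bY|\bS(b))$ that sum to one, and uses $q(\mathbf v)=\sum_b\pi_b\,p(\mathbf v|\bY,\bS(b))$. Given $(B,\bS,\bY)$, the other words of~$\cC$ are still i.i.d., so
\[
\mathbb E[1/\pi_B\mid B,\bS,\bY]\le1+2^{nR_S}p(\bY)/p(\bY|\bS).
\]
Markov's inequality and the law of large numbers give
\[
-\tfrac1n\log\pi_B\le[R_S-I(S;Y)]^++o_p(1).
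\]
Since $q(\bV)\ge\pi_B\,p(\bV|\bY,\bS)$, Lemma~\ref{lem:q} gives $r_1=I(V;Y|S)-[R_S-I(S;Y)]^+$. Apply Lemma~\ref{lem:sec}.

For general~$U$, pass each letter of~$\cC$ through $P_{U|S}$, using an independent public seed~$\omega$. This produces a codebook state~$\tilde\Sigma$ of rate~$R_S$ with letters $(U,S)$, and the first case applies to it. The resulting code depends on $(\Sigma,\omega)$ only through~$\tilde\Sigma$, so $I(W;\bZ,\Sigma|\omega)=I(W;\bZ,\tilde\Sigma)$. Fix a seed for which $P_e+\ell/n$ is at most its mean.
\end{IEEEproof}

\subsection{Capacity Results}
\begin{theorem}[Secrecy capacity]\label{thm:cap}
For an i.i.d.\ or codebook state, $C_S\le C^*$. Equality holds if $C^*$ is attained by a joint law for which either
\begin{itemize}
\item[(a)] $U$ is constant and $I(V;S|Y)=0$, or
\item[(b)] the state is a codebook state and $R_S\le I(U,S;Y)$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
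Achievability follows from Theorems~\ref{thm:gpc} and~\ref{thm:spc}. The upper bound is proved in Appendix~A.
\end{IEEEproof}

In~\cite[Theorem~3]{BSMA}, the maximum of~$F$ is asserted to be the capacity when
\begin{equation}\label{eq:c1}
R_S\le m:=\min\{I(S;U,Y),\,I(S;V,Y|U)\},
\end{equation}
and also when
\begin{equation}\label{eq:c2}
R_S\ge\max\{m,\ I(U,V;S)-I(U;Y|S)-I(V;Z|S)\}.
\end{equation}
Neither condition, imposed at a maximizing law, is sufficient.

\begin{proposition}\label{prop:counter}
Let $X$ be binary, $P_S$ uniform on $\{0,1\}$, and $Z$ constant. Let $Y=(Q,X\oplus QS)$, where the channel draws a fresh fair bit~$Q$ at each use. Then $C^*=1$, while
\[
C_S\le1-R_S/2
\]
for a codebook state with $0<R_S\le1$, and $C_S=\frac12$ for an i.i.d.\ state. Some maximizing law satisfies~\eqref{eq:c1} for all $R_S\le\frac12$, and another satisfies~\eqref{eq:c2} for all~$R_S$. At $R_S=1$, every joint law satisfies~\eqref{eq:c2}.
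\end{proposition}
\begin{IEEEproof}
See Appendix~B.
\end{IEEEproof}

\begin{remark}
We have $I(U,S;Y)-I(S;U,Y)=I(U;Y)-I(U;S)$. So~\eqref{eq:c1} implies~(b) when $I(U;Y)\ge I(U;S)$, a constraint that also appears in~\cite{GCP}. In particular, the assertion of~\cite{BSMA} under~\eqref{eq:c1} is true for a maximizer with $U$ constant. Condition~(b) is among the constraints discarded in~\cite[Appendix~B]{BSMA}.
\end{remark}

\begin{remark}
The formula in~\cite{BSMA} also maximizes over~$P_S$. This does not affect Proposition~\ref{prop:counter}, where $C^*=1$ for every~$P_S$. If the designer could actually choose~$P_S$, then constant $S$ and $U$ would be optimal, because $F$ is an average over $(u,s)$. The formula would then follow from Theorem~\ref{thm:gpc} and the upper bound in Theorem~\ref{thm:cap}.
\end{remark}

\subsubsection{The Binary Example}
Let $H_b$ be the binary entropy function. The next result is~\cite[Theorem~4]{BSMA} without its conditions on~$R_S$.

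\begin{theorem}\label{thm:bin}
For every ordinary or codebook state, the binary SD-WC has $C_S=[H_b(N_2)-H_b(N_1)]^+$.
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{lem:conv} we may assume $N_1<N_2$. Take $A_\sigma=\Omega=\{0,1\}^n$ with $\mu$ uniform, and send $\bX=\Theta\oplus\bS$. Receiver~$i$ sees $\Theta\oplus\bn_i$. With probability tending to one, $\bn_i$ is among the at most $2^{n(H_b(N_i)+\delta)}$ words of probability at least $2^{-n(H_b(N_i)+\delta)}$. So receiver~$i$ locates~$\Theta$ at rate $r_i=1-H_b(N_i)$. Also $I(\Theta;\bZ|\Sigma)=nr_2$, and Lemma~\ref{lem:sec} gives achievability.

For the converse, the entropy difference in~\eqref{eq:conv} is at most $I(\bxi;\bn_2)=n(H_b(N_2)-H_b(N_1))$.
\end{IEEEproof}

\section{Gaussian SD-WC: The Dirty Paper Theorem}
We now prove the main result. It contains~\cite[Theorem~5]{BSMA} for every state variance and every state rate.

\begin{theorem}[Secure writing on dirty paper]\label{thm:gauss}
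For every ordinary or codebook state, the Gaussian SD-WC has $C_S=[C_1-C_2]^+$.
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{lem:conv} we may assume $N_1<N_2$.

\emph{Achievability.} Let $\cB\subset\mathbb R^n$ be the ball of radius $\sqrt{nP}$ about the origin. Let $\mu$ be uniform on the torus $\Omega=\mathbb R^n/(3\sqrt{nP}\,\mathbb Z^n)$. Every translate of~$\cB$ maps injectively into~$\Omega$. Put $\alpha_i=P/(P+N_i)$ and
\[
A_\sigma=\alpha_1\mathbf s+\cB\subset\Omega .
\]
The input is the unique $\bX\in\cB$ with $\Theta=\alpha_1\bS+\bX$ in~$\Omega$. It meets the power constraint. In the test experiment it is uniform on~$\cB$ and independent of~$\Sigma$. Since the Gaussian law maximizes entropy for a given power,
\[
I(\Theta;\bZ|\Sigma)=h(\bX+\bn_2)-h(\bn_2)\le nC_2 .
\]

The two receivers estimate~$\Theta$ by
\[
\hat\Theta_1=\alpha_1\bY,\qquad \hat\Theta_2=\alpha_1\bS+\alpha_2(\bZ-\bS).
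\]
In both cases the state cancels:
\[
\Theta-\hat\Theta_i=(1-\alpha_i)\bX-\alpha_i\bn_i\quad\text{in }\Omega .
\]
Now $\|\bX\|^2\le nP$ and $\frac1n\|\bn_i\|^2=N_i+o_p(1)$, while $\frac1n\langle\bX,\bn_i\rangle$ has mean zero and variance at most $PN_i/n$. Therefore
\begin{align*}
\tfrac1n\|(1-\alpha_i)\bX-\alpha_i\bn_i\|^2
&\le(1-\alpha_i)^2P+\alpha_i^2N_i+o_p(1)\\
&=P\,2^{-2C_i}+o_p(1).
\end{align*}
So, with probability tending to one, $\Theta$ lies in the ball $\hat\Theta_i+2^{-(C_i-\delta)}\cB$. By scaling, this ball has measure at most $a2^{-n(C_i-\delta)}$. Thus receiver~$i$ locates~$\Theta$ at rate~$C_i$, and Lemma~\ref{lem:sec} gives $C_S\ge C_1-C_2$.

\emph{Converse.} Let $\nu=N_2-N_1$, the variance of~$\xi$, and let $\beta=\nu/(P+N_2)$. For any code, the vector
\[
\bxi-\beta(\bZ-\bS)=(1-\beta)\bxi-\beta(\bX+\bn_1)
\]
has average power at most
\[
(1-\beta)^2\nu+\beta^2(P+N_1)=\frac{\nu(P+N_1)}{P+N_2}.
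\]
Its entropy is at least $h(\bxi|\bZ,\Sigma)$. Given~$\eta_2$, the variable~$\xi$ is Gaussian with variance $\nu N_1/N_2$. Hence
\begin{align*}
h(\bxi|\bZ,\Sigma)-h(\bxi|\bn_2)&\le\frac n2\log\frac{(P+N_1)N_2}{(P+N_2)N_1}\\
&=n(C_1-C_2),
\end{align*}
and~\eqref{eq:conv} gives $C_S\le C_1-C_2$.
\end{IEEEproof}

\begin{remark}
The torus serves only to provide a translation-invariant probability measure. Its size cancels between the mean waiting time~$1/a$ and the measure of the decoding ball. This is why the cubic lattice suffices, whereas the scheme of~\cite{ESZ} needs lattices that are good quantizers.
\end{remark}

\section{Discussion and Conclusions}
The whole proof of secure writing on dirty paper consists of Lemmas~\ref{lem:conv}--\ref{lem:sec} and Section~V. Beyond the basic rules for entropy, it uses the mean of a geometric variable, a union bound, the weak law of large numbers, Fano's inequality and the Gaussian maximum entropy bound. Unlike the proof in~\cite{BSMA}, it has no case distinction on~$R_S$, no rate splitting and no optimization.

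The routes through~\cite{CV} and~\cite{LLPS} rest on binning theorems, in the latter case that of~\cite{LMSY}. These need separate covering, packing and equivocation arguments. The route through~\cite{GCP} rests on a likelihood encoder and a soft-covering lemma for superposition codes. These theorems are proved for finite alphabets, and must then be extended to Gaussian variables with a power constraint. Here there is no covering step, quantization or power violation to analyze.

The Poisson matching lemma also avoids covering and quantization. It has been applied to channels with state and, separately, to wiretap channels~\cite{LA,LL}. For the present problem, the five-line argument of Lemma~\ref{lem:hit} replaces it, and a second use of that argument gives secrecy with no soft-covering estimate. Our converse is a standard one: bounding a conditional entropy by the error of a linear estimate is also the step used in~\cite{ELGS}, and it makes the entropy power inequality unnecessary.

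We have proved weak secrecy, which is the criterion of~\cite{BSMA}; the heavier method of~\cite{GCP} gives semantic security. The fixed table may depend on the law of the state. For general discrete channels, Theorem~\ref{thm:cap} gives sufficient conditions only, and we do not determine the capacity in general.

\appendices
\section{The Converse Part of Theorem 3}
This is the Csisz\'ar--K\"orner argument~\cite{CK}, used also in~\cite{BSMA}, written as a telescoping sum. For $0\le i\le n$, put $g_i=I(W;Y^i,Z_{i+1}^n|\Sigma)$. With $U_i=(\Sigma,Y^{i-1},Z_{i+1}^n)$, the chain rule gives
\[
g_i-g_{i-1}=I(W;Y_i|U_i)-I(W;Z_i|U_i).
\]
The letter $S_i$ has law~$P_S$ and is a function of~$U_i$. Since the channel is memoryless, $(U_i,W)\to(X_i,S_i)\to(Y_i,Z_i)$ is a Markov chain. So each difference is a value of~$F$, with $V=W$, and $g_n-g_0\le nC^*$. Finally $g_0=\ell$, and $g_n\ge(1-P_e)\log M-1$ by Fano's inequality. Hence $C_S\le C^*$.

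\section{Proof of Proposition 1}
For every joint law, $F\le I(X;Y|U,S)\le1$. Take $X$ uniform and independent of $(U,S)$. Then $Y$ is independent of $(U,S)$, and $(Y,S)$ determines~$X$. Both of the following choices give $F=1$.
\begin{itemize}
\item Let $U$ be $S$ erased with probability~$\frac12$, and let $V=(X,S)$. Both terms defining~$m$ equal~$\frac12$, so~\eqref{eq:c1} holds for $R_S\le\frac12$.
\item Let $U$ be constant and $V=X$. The right side of~\eqref{eq:c2} is zero.
\end{itemize}
For any joint law, the right side of~\eqref{eq:c2} is at most $H(S)=1$.

The upper bound adapts the two-receiver argument of~\cite{KELW}. Given a code, define, letter by letter,
\[
\bG=\bX\oplus\bQ\bS,\qquad \bG'=\bX\oplus(\mathbf 1\oplus\bQ)\bS .
\]
The word $\bQ$ is independent of $(W,\Sigma,\bX)$ and has the same law as its complement. So $\bG$ and $\bG'$ have the same entropy given $(W,\bQ,\cC)$. Since $\bG\oplus\bG'=\bS$, this entropy is at least $\frac12H(\bS|\cC)$. Thus
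\[
I(W;\bY|\cC)=I(W;\bG|\bQ,\cC)\le n-\tfrac12H(\bS|\cC).
\]
Two independent draws from~$\cC$ agree with probability at most $2^{-nR_S}+2^{-n}$. For $R_S\le1$, Jensen's inequality therefore gives
\[
H(\bS|\cC)\ge-\log(2^{-nR_S}+2^{-n})\ge nR_S-1 .
\]
By Fano's inequality, $C_S\le1-R_S/2$.

For an i.i.d.\ state, omit~$\cC$ and use $H(\bS)=n$ to get $C_S\le\frac12$. The second choice above has $I(V;S|Y)=\frac12$, so Theorem~\ref{thm:gpc} gives equality.

\end{document}
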